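\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vmin}{v^{\mathrm{min}}}
\newcommand{\vmax}{v^{\mathrm{max}}}
\newcommand{\dmin}{d^{\mathrm{min}}}
\newcommand{\dmax}{d^{\mathrm{max}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cVb}{\overline{\mathcal{V}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}

\title{{\huge The Cost of Certifying Load-Flow Uniqueness under Security Constraints in Meshed DC Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how conservative a polynomial-time test must be if it certifies that a DC network has at most one secure load-flow solution for every power injection. The network has one slack bus and $N$ constant-power buses, and the voltage drop of each line at its current limit is at most the margin between the slack voltage and the voltage limits. Let $\Delta$ be the ratio of the largest to the smallest of these drops, $r$ the ratio of the voltage limits, and $\alpha=0.878\ldots$ the Goemans--Williamson constant. One semidefinite program certifies every network that has uniqueness, once its current limits are divided by any factor above $r^3\Delta/\sqrt{\alpha}$. Using the recently announced Unique Games Theorem, we show that no polynomial-time test achieves a factor below $\Delta/\sqrt{\alpha}$ unless $\mathrm{P}=\mathrm{NP}$. The two bounds meet as the voltage band narrows. An eigenvalue test achieves $O(r^3\log N)$ for all $\Delta$. For AC networks with a common $R/X$ ratio, we obtain upper and lower bounds that are both linear in $\Delta$.
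\end{abstract}

\section{Introduction}
Controllers of DC networks act on power injections, and they need these injections to determine the electrical state within the security constraints. Chen and Wang \cite{ChenWang} showed that this holds when a non-convex polynomial optimization, called $\mathrm{P2}$, is infeasible. They proposed to check this by a semidefinite relaxation. However, it has not been known how much line capacity such a check gives away, or how much any efficient check must give away. In this paper, we determine the unavoidable loss, up to a factor that tends to one as the voltage band narrows. We first show that singularity of the load-flow Jacobian is governed by one eigenvalue built from the line losses. This leads to two explicit tests with guaranteed accuracy, under a bound on the voltage drop of each line. We then prove that, given the Unique Games Theorem \cite{UGT} and $\mathrm{P}\neq\mathrm{NP}$, the guarantee of the second test is the best possible in the narrow-band limit.

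\section{Problem Formulation}
We use the model of \cite{ChenWang}. The network is connected and has no shunts. Bus $0$ is the slack bus, and buses $1,\ldots,N$ have constant power injections of either sign. We write
\begin{itemize}
\item $\mathcal{N}=\{0,\ldots,N\}$ and $\mathcal{N}^{PQ}=\mathcal{N}\setminus\{0\}$;
\item $\cE$ for the set of lines, and $\mathcal{K}(n)$ for the neighbours of $n$;
\item $g_{nk}>0$ for the conductance of line $nk$;
\item $\sum_\cE$ for a sum that contains each line $nk$ once;
\item $L\succ0$ for the Laplacian with bus $0$ removed, so that
$$E(y):=y^TLy=\textstyle\sum_\cE g_{nk}(y_n-y_k)^2,\qquad y_0:=0 .$$
\end{itemize}

The slack voltage $v_0$ is fixed. A state $v=(v_1,\ldots,v_N)$ produces the injections
\begin{equation}\label{eq:lf}
p_n(v)=v_n\sum_{k\in\mathcal{K}(n)}g_{nk}(v_n-v_k),\quad n\in\mathcal{N}^{PQ},
\end{equation}
and $J(v)$ denotes the Jacobian of this map. A current limit $i_{nk}^{\mathrm{max}}$ corresponds to the \emph{rated drop} $d_{nk}=i_{nk}^{\mathrm{max}}/g_{nk}$. The security region $\cV$ is given by
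\begin{align}
\vmin<v_n<\vmax,&\quad n\in\mathcal{N}^{PQ},\label{eq:s1}\\
|v_n-v_k|<d_{nk},&\quad nk\in\cE,\label{eq:s2}
\end{align}
where $0<\vmin<v_0<\vmax$. Its closure is $\cVb$. Let $\dmin$ and $\dmax$ be the extreme rated drops. We call $\dmax/\dmin$ the \emph{spread}, and we put $r=\vmax/\vmin$. Throughout, the data are rational and
\begin{equation}\label{eq:assume}
\dmax\le h:=\min\{\vmax-v_0,\ v_0-\vmin\}.
\end{equation}
That is, one line at its limit does not exceed the voltage margin.

A network \emph{has uniqueness} if $v\mapsto p(v)$ is injective on $\cV$. The optimization $\mathrm{P2}$ of \cite{ChenWang} is infeasible exactly when $J$ is non-singular on $\cVb$, and this implies uniqueness.

A \emph{test} is a deterministic algorithm that accepts only networks that have uniqueness. To \emph{derate} a network by $\gamma$ is to divide all its current limits by $\gamma$. A test has \emph{factor} $\gamma\ge1$ on a class of networks if it accepts every network obtained by taking a member of the class that has uniqueness and derating it by $\gamma$ or more.

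Our question is the following: What is the smallest factor that a polynomial-time test can have?

\section{Main Results}
\subsection{Losses and Singularity}
For non-negative numbers $b=(b_{nk})_{nk\in\cE}$, define $\kappa(b)\geq0$ by
\begin{equation}\label{eq:kappa}
\kappa(b)^2=\max_{y\neq0}\frac{\sum_\cE g_{nk}b_{nk}^2\,(y_n^2+y_k^2)}{E(y)} .
\end{equation}
For a state $v$, let $\kappa[v]$ be $\kappa(b)$ with $b_{nk}=|v_n-v_k|$. Thus $\kappa[v]^2$ is the largest eigenvalue of $L^{-1}\Lambda$, where $\Lambda$ is diagonal and $\Lambda_{nn}$ is the power lost in the lines at bus $n$. Theorem~\ref{thm:1} shows that uniqueness is lost when $\kappa[v]$ reaches the operating voltage, up to a factor set by the voltage range.

\begin{thm}\label{thm:1}
Let $v\in\cVb$, and let $0<\underline v\le v_n\le\overline v$ for all $n\in\mathcal{N}$.
\begin{enumerate}
\item If $\kappa[v]<\underline v^2/\overline v$, then the symmetric matrix $\diag(v)^{-1}J(v)$ is positive definite. If every $v\in\cVb$ satisfies this condition, then $\mathrm{P2}$ is infeasible and the network has uniqueness.
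\item If $\kappa[v]>\overline v^2/\underline v$, then some injection has two distinct solutions in $\cV$.
\end{enumerate}
\end{thm}

\begin{rem}
The link between uniqueness and non-singularity is known \cite{Admissibility}. What we add is the two-sided criterion in terms of losses. It is a network counterpart of the form-boundedness criterion of Maz'ya and Verbitsky \cite{MV}, in which a sign-changing potential $\operatorname{div}F$ is controlled through $|F|^2$.
\end{rem}

\subsection{Polynomial-Time Tests}
Theorem~\ref{thm:2} turns this criterion into two tests. Let $\hat d_{nk}$ be the shortest-path distance from $n$ to $k$ when the lines have lengths $d$. Let
\begin{equation}\label{eq:chi}
\frac1\chi=\max\{\tau:\ \tau L\preceq D\preceq L,\ D\text{ diagonal}\}.
\end{equation}
The number $\chi$ is the smallest condition number that $L$ attains under diagonal scaling \cite{FS}. Finally, let
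$$\alpha=\min_{0<\theta\le\pi}\frac{\theta/\pi}{(1-\cos\theta)/2}=0.8785\ldots$$
be the Goemans--Williamson constant \cite{GW}.

\begin{thm}\label{thm:2}
Each of the conditions
\begin{align*}
[\mathbf{T1}]\qquad&\kappa(\hat d)<(\vmin)^2/\vmax,\\
[\mathbf{T2}]\qquad&\dmax\sqrt{(\chi+1)/2}<(\vmin)^2/\vmax
\end{align*}
implies that $\mathrm{P2}$ is infeasible and that the network has uniqueness. Conversely, let a network satisfy \eqref{eq:assume}, have spread at most $\Delta$, and have uniqueness.
\begin{enumerate}
\item $\mathrm{T2}$ holds after derating by any $\gamma>r^3\Delta/\sqrt\alpha$.
\item $\mathrm{T1}$ holds after derating by any $\gamma>r^3\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\min\{\sqrt2\,\Delta,\ C\log(N+1)\}
\end{equation}
and $C$ is an absolute constant. One may take $\Gamma=\Delta$ if the network is bipartite, and $\Gamma=1$ if it is radial.
\end{enumerate}
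\end{thm}

Condition $\mathrm{T1}$ says that one rational matrix is positive definite. For $\mathrm{T2}$, it suffices to solve the semidefinite program \eqref{eq:chi} to a fixed relative accuracy that depends on $\gamma$. Both tests therefore run in polynomial time.

\begin{rem}
Moment relaxations were used to certify non-singularity over a region in \cite{DT,DLC,Admissibility,ChenWang}. Explicit sufficient conditions in terms of nodal quantities appear in \cite{WCW,Explicit,CuiSun,Taheri}. To our knowledge, none of these has a guaranteed factor in the above sense. The difference can be large. On a feeder of $N$ identical lines with rated drop $d$, we have $\kappa(\hat d)=d/(\sqrt2\sin\frac{\pi}{4N})\approx0.9Nd$. The condition of \cite{WCW} is $\sum_k(L^{-1})_{nk}|i_k|<v_n$ for all $n$, where $i_k$ is the nodal current. When the line currents alternate in sign at their limits, its left side at bus $N$ is $N^2d$. It thus loses a factor of order $N$.
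\end{rem}

\begin{rem}
Once a network passes $\mathrm{T1}$ or $\mathrm{T2}$, every secure state is long-term voltage stable. By \cite{Jeeninga}, it is then the high-voltage solution for its injections. Existence of a secure solution for a given $p$ is therefore decided by examining that one solution.
\end{rem}

\subsection{Optimality}
Theorem~\ref{thm:3} is our main result. Its proof uses the Unique Games Theorem, which was conjectured in \cite{Khot} and is proved in the preprint \cite{UGT} (Fact~\ref{fact:ug} below). A reader who does not wish to rely on that preprint should read Theorem~\ref{thm:3} and part 3 of Theorem~\ref{thm:4} as conditional on the conjecture.

\begin{thm}\label{thm:3}
Fix rational numbers $0<\vmin<v_0<\vmax$ and $\Delta\ge1$. Consider the networks with these voltages that satisfy \eqref{eq:assume} and have spread at most $\Delta$. Unless $\mathrm{P}=\mathrm{NP}$,
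\begin{enumerate}
\item no polynomial-time test has a factor $\gamma<\Delta/\sqrt\alpha$ on these networks;
\item no polynomial-time test has a factor $\gamma<\Delta$ on those that are bipartite.
\end{enumerate}
\end{thm}

Let $\gamma^\star$ and $\gamma^\star_{\mathrm{bip}}$ be the infima of the factors of polynomial-time tests on these two classes. If $\mathrm{P}\ne\mathrm{NP}$, Theorems~\ref{thm:2} and~\ref{thm:3} give
$$\frac{\Delta}{\sqrt\alpha}\le\gamma^\star\le r^3\frac{\Delta}{\sqrt\alpha},\qquad \Delta\le\gamma^\star_{\mathrm{bip}}\le r^3\Delta .$$
As $r\to1$, the optimal factors tend to $\Delta/\sqrt\alpha\approx1.067\Delta$ and to $\Delta$.

Test $\mathrm{T2}$ treats every line as if it had the largest rated drop. In the worst case, and in the narrow-band limit, no efficient method gains anything from knowing the individual drops. Since $\Delta$ is arbitrary, no polynomial-time test has a constant factor on all networks. This covers every relaxation of $\mathrm{P2}$ that is solved in polynomial time.

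We do not determine $\gamma^\star$ exactly at a fixed $r>1$, nor whether $\log N$ is the best order for unbounded spread.

\begin{rem}
The hardness results in \cite{LGV,BV} concern the existence of a feasible AC operating point. Closer to our question, non-singularity of general interval matrices is hard to check \cite{PR}, and so is the exact maximum variance of a Lipschitz function on a graph \cite{FLT}. Our reduction superimposes two families of lines. One is the Max-Cut test of \cite{KKMO}. The other imposes Lipschitz constraints along a path-shaped Markov chain; a chain of this shape is used for vertex expansion in \cite{LRV}. Current limits must hold on every line, whereas a unique game is only almost satisfiable. We handle this by a degree reduction based on the zig-zag product \cite{RVW}, followed by a Lipschitz extension.
\end{rem}

\subsection{AC Networks}
Theorem~\ref{thm:4} extends the results to AC networks, with weaker constants. Let line $nk$ have admittance $g_{nk}e^{j\psi_{nk}}$, where all $\psi_{nk}$ lie in an interval of length $2\phi<\pi$. The voltages $V_n$ are complex, $V_0=v_0$, and complex power is prescribed at buses $1,\ldots,N$. Constraints \eqref{eq:s1}--\eqref{eq:s2} apply to $|V_n|$ and $|V_n-V_k|$. All other definitions, and assumption \eqref{eq:assume}, are unchanged.

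\begin{thm}\label{thm:4}
The following hold for AC networks.
\begin{enumerate}
\item If $\kappa(\hat d)<\big(2\cos(\phi/2)-\sqrt2\big)\vmin$, then the network has uniqueness and the Jacobian is non-singular at every secure state.
\item On networks with a common $R/X$ ratio ($\phi=0$) and spread at most $\Delta$, this test has every factor above $r^2\Gamma/(2-\sqrt2)$, with $\Gamma$ as in \eqref{eq:Gamma}. In particular, it has every factor above $(\sqrt2+1)r^2\Delta$.
\item On the same class, with voltages and $\Delta$ fixed as in Theorem~\ref{thm:3}, no polynomial-time test has a factor below $(\sqrt2-1)\Delta$ unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{thm}

Part 1 needs neither angle limits nor convexity of the security region. If all resistances and reactances are non-negative, we can take $\phi=\pi/4$, and the constant exceeds $0.43$.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:1}}
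\begin{proof}
Let $i_n=\sum_kg_{nk}(v_n-v_k)$. Differentiating \eqref{eq:lf} gives
$$H(v):=\diag(v)^{-1}J(v)=L+\diag(i_n/v_n).$$
For $x\in\mathbb{R}^N$, put $x_0=0$ and $y_n=v_nx_n$. Then
\begin{align*}
x^THx&=\sum_\cE g_{nk}\Big[(x_n-x_k)^2+(v_n-v_k)\Big(\frac{x_n^2}{v_n}-\frac{x_k^2}{v_k}\Big)\Big]\\
&=\sum_\cE\frac{g_{nk}}{v_nv_k}\Big[(y_n-y_k)^2-(v_n-v_k)^2(x_n^2+x_k^2)\Big].
\end{align*}
Indeed, in both sums the term of line $nk$ equals $g_{nk}$ times $(2-v_k/v_n)x_n^2-2x_nx_k+(2-v_n/v_k)x_k^2$. With $W(y)=\sum_\cE g_{nk}(v_n-v_k)^2(y_n^2+y_k^2)$, we obtain
\begin{equation}\label{eq:sandwich}
\frac{E(y)}{\overline v^2}-\frac{W(y)}{\underline v^4}\le x^THx\le\frac{E(y)}{\underline v^2}-\frac{W(y)}{\overline v^4}.
\end{equation}
Also, since $p$ is quadratic,
\begin{equation}\label{eq:mid}
p(v+x)-p(v-x)=2J(v)x .
\end{equation}

First, if $\kappa[v]<\underline v^2/\overline v$, the left inequality in \eqref{eq:sandwich} gives $H(v)\succ0$. If this holds throughout $\cVb$, then $J$ is non-singular there. As $\cV$ is convex, \eqref{eq:mid} gives uniqueness.

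Next, if $\kappa[v]>\overline v^2/\underline v$, the right inequality shows that $H(v)$ has a negative eigenvalue. The flat state $v_0\mathbf 1$ lies in $\cV$ and has $H=L\succ0$. Hence $H(\tilde v)$ is singular at some $\tilde v$ strictly between $v_0\mathbf 1$ and $v$. This point lies in the open set $\cV$. For a small kernel vector $x\neq0$, the states $\tilde v\pm x$ are secure, and they have equal injections by \eqref{eq:mid}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
We use the following \emph{parity cut} here and in the next proof. Given a real function $u$ on the vertices of a graph, draw $\theta$ uniformly from $[0,1)$ and let $S=\{n:\lfloor u_n+\theta\rfloor\text{ is odd}\}$. For an edge with $|u_n-u_k|\le1$,
\begin{equation}\label{eq:parity}
\Pr[nk\in\partial S]=|u_n-u_k|\ge(u_n-u_k)^2,
\end{equation}
where $\partial S$ is the set of edges with exactly one end in $S$.

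\begin{proof}
First, we show that both conditions are sufficient. Every $v\in\cVb$ has $|v_n-v_k|\le\hat d_{nk}$, so $\kappa[v]\le\kappa(\hat d)$. Thus $\mathrm{T1}$ is sufficient by Theorem~\ref{thm:1}.

For $\mathrm{T2}$, take $S\subseteq\mathcal{N}^{PQ}$ and $y\in\mathbb{R}^N$. Let $z$ be $y$ with its signs reversed on $S$. With $D$ optimal in \eqref{eq:chi},
$$E(z)\le\chi z^TDz=\chi y^TDy\le\chi E(y).$$
On a line of $\partial S$, we have $(y_n-y_k)^2+(z_n-z_k)^2=2(y_n^2+y_k^2)$. Hence
$$\sum_{\partial S}g_{nk}(y_n^2+y_k^2)\le\frac{E(y)+E(z)}2\le\frac{\chi+1}2E(y).$$
For $v\in\cVb$, average this over the parity cut of $u=(v-v_0)/\dmax$. By \eqref{eq:parity}, we get $\kappa[v]^2\le(\dmax)^2(\chi+1)/2$. Thus $\mathrm{T2}$ is sufficient by Theorem~\ref{thm:1}.

Second, we prove part 1. Program \eqref{eq:chi} is strictly feasible at $\tau=-1$, $D=0$. By semidefinite duality, there are $Y,Z\succeq0$ with equal diagonals such that
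$$\operatorname{tr}(LZ)=1,\qquad\operatorname{tr}(LY)=1/\chi .$$
Write $Z_{nk}=\langle z_n,z_k\rangle$ for vectors $z_n$. Put $z_0=0$ and $y_n=\|z_n\|$, so that $y\ne0$. We have $Y_{nk}\le y_ny_k$ with equality on the diagonal, and the off-diagonal entries of $L$ are non-positive. Therefore $E(y)\le1/\chi$.

Following \cite{GW}, let $S$ be the set of buses whose vector has a positive inner product with a random Gaussian vector. If $y_ny_k>0$ and $\theta_{nk}$ is the angle between $z_n$ and $z_k$, then line $nk$ is cut with probability $\theta_{nk}/\pi\ge\alpha(1-\cos\theta_{nk})/2$. Using $y_n^2+y_k^2\ge2y_ny_k$, we find
\begin{align*}
\Ex\sum_{\partial S}g_{nk}(y_n^2+y_k^2)&\ge\alpha\sum_\cE g_{nk}\big(y_ny_k-\langle z_n,z_k\rangle\big)\\
&=\frac\alpha2\big(1-E(y)\big)\ge\frac{\alpha(\chi-1)}2E(y).
\end{align*}
Fix a set $S$ that attains at least this mean. Let $v_n=v_0-\dmin$ on $S$ and $v_n=v_0$ elsewhere. By \eqref{eq:assume}, this state lies in $\cVb$ and has values in $[\vmin,v_0]$. The network has uniqueness, so part 2 of Theorem~\ref{thm:1} gives
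$$(\dmin)^2\,\frac{\alpha(\chi-1)}2\le\kappa[v]^2\le\frac{v_0^4}{(\vmin)^2}.$$
Since $\dmin\le h$ and $v_0^2+h^2\le(\vmax)^2$, it follows that
$$(\dmin)^2\,\frac{\chi+1}2\le\frac{v_0^4+h^2v_0^2}{\alpha(\vmin)^2}\le\frac{(\vmax)^4}{\alpha(\vmin)^2}.$$
So the left side of $\mathrm{T2}$ is at most $r^3\Delta/\sqrt\alpha$ times its right side. Derating by $\gamma$ divides the left side by $\gamma$, which proves part 1.

Third, we prove part 2. Suppose that a random state $v\in\cVb$ satisfies
\begin{equation}\label{eq:stretch}
\Ex(v_n-v_k)^2\ge\hat d_{nk}^2/\Gamma^2,\quad nk\in\cE .
\end{equation}
Evaluating \eqref{eq:kappa} at the maximizer for $\hat d$ shows that some outcome has $\kappa[v]\ge\kappa(\hat d)/\Gamma$. Uniqueness and Theorem~\ref{thm:1} then give
\begin{equation}\label{eq:nec}
\kappa(\hat d)\le\Gamma(\vmax)^2/\vmin,
\end{equation}
which is the claim. It remains to construct $v$. In each case below, $|v_n-v_0|\le h$ for all $n$.

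\emph{Radial networks.} Move outward from the slack bus. For a bus $n$ with parent $k$, set $v_n=v_k-d_{nk}$ if $v_k\ge v_0$, and $v_n=v_k+d_{nk}$ otherwise. This gives $\Gamma=1$.

\emph{Spread at most $\Delta$.} Set $v_n=v_0-\dmin$ on a set $S$ and $v_n=v_0$ elsewhere. A uniformly random $S\subseteq\mathcal{N}^{PQ}$ gives $\Gamma=\sqrt2\Delta$. In a bipartite network, the colour class without the slack bus gives $\Gamma=\Delta$.

\emph{Arbitrary spread.} Bourgain's theorem \cite{Bourgain,LLR} has the following form. For every metric $\varrho$ on $M\ge2$ points, there is a random real $1$-Lipschitz function $f$ with $\Ex|f(n)-f(k)|\ge\varrho(n,k)/(C\log M)$ for all $n,k$. Apply it on $\mathcal{N}$ to $\varrho=\min\{\hat d,h\}$, and set $v_n=v_0+f(n)-f(0)$. By \eqref{eq:assume}, $\varrho=\hat d$ on the lines. Jensen's inequality gives \eqref{eq:stretch} with $\Gamma=C\log(N+1)$.
\end{proof}

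\subsection{Proof of Theorem \ref{thm:3}}
A \emph{unique game} is a bipartite multigraph with sides $A,B$ and a permutation $\pi_e$ of $[R]=\{1,\ldots,R\}$ on each edge $e=(a,b)$. A labeling $\sigma$ satisfies $e$ if $\sigma(b)=\pi_e(\sigma(a))$. The value of the game is the largest fraction of edges that a labeling satisfies. The weighted and unweighted forms of the next statement are equivalent \cite{KR}.

\begin{fact}[\cite{UGT}]\label{fact:ug}
For all $\varepsilon,\delta\in(0,1/2)$, there are $R$ and a polynomial-time map from 3SAT formulas to unique games over $[R]$ with the following property. Satisfiable formulas give value at least $1-\varepsilon$, and unsatisfiable formulas give value at most $\delta$.
\end{fact}

Give $[q]^R$ the uniform probability measure. For $f:[q]^R\to[0,1]$, let $\Inf_i^{\le\ell}(f)$ be the influence of coordinate $i$ on the part of $f$ of degree at most $\ell$ \cite[Def.~2.5]{DMR}. It is a convex function of $f$, it is at most $1$, and its sum over $i$ is at most $\ell$. Let $X,X'$ be standard Gaussians with correlation $-\rho$, let $\Phi$ be their distribution function, and put
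$$\Psi_\rho(\mu,\nu)=\Pr[X\le\Phi^{-1}(\mu),\ X'\le\Phi^{-1}(\nu)].$$

\begin{fact}[{\cite[Thm.~3.1]{DMR}}]\label{fact:dmr}
Let $T$ be a symmetric Markov operator on $[q]$ whose norm on mean-zero functions is $\rho<1$. For each $\eta'>0$, there are $\tau>0$ and $\ell$, independent of $R$, with the following property. If $f,f':[q]^R\to[0,1]$ satisfy $\min\{\Inf_i^{\le\ell}(f),\Inf_i^{\le\ell}(f')\}<\tau$ for all $i$, then
$$\langle f,T^{\otimes R}f'\rangle\ge\Psi_\rho(\Ex f,\Ex f')-\eta' .$$
\end{fact}

We first prove hardness for a graph problem. Let $G$ be a graph whose edges have lengths $\lambda_{nk}\in\{1,\Delta\}$ and weights $\omega_{nk}\ge0$. Call a real function $u$ \emph{admissible} if $|u_n-u_k|\le\lambda_{nk}$ on every edge, and let
$$\val(G)=\max_{u\text{ admissible}}\ \sum_{nk}\omega_{nk}(u_n-u_k)^2 .$$

\begin{lem}\label{lem:gap}
Fix rational numbers $\Delta\ge1$, $\rho\in(0,1]$ and $\eta\in(0,1/10)$. Put
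$$c=\Delta^2\Big(\frac{1+\rho}2-2\eta\Big),\qquad s=\frac{\arccos(-\rho)}\pi+8\eta\Delta^2 .$$
There is a polynomial-time map from 3SAT formulas to such graphs $G$, under which satisfiable formulas give $\val(G)\ge c$ and unsatisfiable formulas give $\val(G)\le s$. If $\rho=1$, then $G$ is bipartite.
\end{lem}

\begin{proof}
\emph{Step 1: Constants.} Fix an even $q\ge2\Delta/\eta$. We use two symmetric Markov operators on $[q]$.
\begin{itemize}
\item $T_0$ moves from $i$ to each of $i\pm1$ that lies in $[q]$ with probability $1/3$, and otherwise stays at $i$. It is irreducible and aperiodic, so its norm $\rho_0$ on mean-zero functions is below $1$.
\item $T_1$ moves from $i$ to $q+1-i$ with probability $\rho$, and otherwise to a uniform point. Its norm on mean-zero functions is $\rho$.
\end{itemize}
Apply Fact~\ref{fact:dmr} to $T_0$ with $\eta'=\Psi_{\rho_0}(\eta,\eta)/2>0$. If $\rho<1$, also apply it to $T_1$ with $\eta'=\eta$. Decreasing $\tau$ and increasing $\ell$, we may use the same $\tau\le1$ and $\ell$ in both cases. Put $K=2\ell/\tau$, and fix $\delta>0$ with
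\begin{equation}\label{eq:delta}
3\delta K^2\le\eta\tau^2/4 .
\end{equation}
We start from the game of Fact~\ref{fact:ug}. Its parameter $\varepsilon$ is chosen in Step 4.

\emph{Step 2: A degree bound independent of $\varepsilon$.} There is $D_0=D_0(\delta)$ such that, on any number of vertices, one can construct in polynomial time a $D_0$-regular multigraph whose random walk has norm at most $\delta$ on mean-zero functions. For example, add loops to the expanders in \cite[Sec.~2]{Dinur} and take a fixed power.

Replace each vertex $a$ of the game, on either side, by the cloud $\{(a,e):e\ni a\}$, and place such a multigraph on the cloud. For each old edge $e=(a,b)$, join every neighbour of $(a,e)$ to every neighbour of $(b,e)$, with multiplicity, by an edge with permutation $\pi_e$. These edges form a $D_0^2$-regular bipartite game. Labelings that are constant on clouds show that the value does not decrease.

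Conversely, take any labeling of the new game. Let $P_{a,e}\in\mathbb{R}^R$ be the label distribution of a random neighbour of $(a,e)$, and let $P_a$ be that of the whole cloud. The norm bound gives $\Ex_e\|P_{a,e}-P_a\|_2^2\le\delta^2$, and likewise on the side $B$. All these vectors have Euclidean norm at most $1$. So the satisfied fraction is
$$\Ex_e\,(\pi_eP_{a,e})^TP_{b,e}\le\Ex_e\,(\pi_eP_a)^TP_b+2\delta .$$
The last expectation is the mean satisfied fraction of a random labeling of the old game. Hence the new game has value at most $3\delta$ when the formula is unsatisfiable. From now on, $A$ and $B$ denote the sides of the new game.

We next define a vertex set $U$ and a multiset of \emph{links} $(w,w',\pi)$. A labeling satisfies a link if $\sigma(w')=\pi(\sigma(w))$.
\begin{itemize}
\item If $\rho=1$, then $U=A\cup B$ and the links are the edges of the game.
\item If $\rho<1$, then $U=B$. Each $a\in A$ and each ordered pair of edges $e=(a,w)$, $e'=(a,w')$, possibly equal, give the link $(w,w',\pi_{e'}\pi_e^{-1})$.
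\end{itemize}
Each vertex lies in at most $D_1=2D_0^4$ links. For a satisfiable formula, some labeling violates at most a fraction $2\varepsilon$ of the links. For an unsatisfiable formula, no labeling satisfies more than a fraction $3\delta$. To see this when $\rho<1$, give each $a$ the label $\pi_e^{-1}(\sigma(w))$ for a random edge $e=(a,w)$. The expected fraction of satisfied edges then equals the fraction of satisfied links.

\emph{Step 3: The graph.} The vertex set of $G$ is $U\times[q]^R$. There are two kinds of edges.
\begin{itemize}
\item \emph{Short edges} have length $1$ and weight $0$. For each link $(w,w',\pi)$, join $(w,\xi)$ to $(w',\xi')$ whenever $|\xi_i-\xi'_{\pi(i)}|\le1$ for all $i$.
\item \emph{Long edges} have length $\Delta$. Draw a uniform link $(w,w',\pi)$ and a uniform $\xi$. Then draw each $\xi'_{\pi(i)}$ independently by a step of $T_1$ from $\xi_i$. Each possible outcome gives an edge from $(w,\xi)$ to $(w',\xi')$, whose weight is its probability.
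\end{itemize}
The weights sum to $1$. As $q$ and $R$ are constants, $G$ has polynomial size. It is bipartite if $\rho=1$.

\emph{Step 4: Satisfiable formulas.} Let $\sigma$ violate at most a fraction $2\varepsilon$ of the links. Call $w$ \emph{good} if no violated link has an end within distance $\Delta$ of $w$ in the graph of links. Each violated link causes at most $2(D_1+1)^{\Delta+1}$ links to have an end that is not good. Since $D_1$ does not depend on $\varepsilon$, we can fix $\varepsilon$ with
$$4\varepsilon(D_1+1)^{\Delta+1}\le\eta .$$
Then all but a fraction $\eta$ of the links have two good ends.

For good $w$, define
$$u^\circ(w,\xi)=\min\big\{\Delta,\ \max\{0,\ \xi_{\sigma(w)}-q/2\}\big\}.$$
Let $\operatorname{dist}$ be the distance along short edges, possibly infinite. The function $u^\circ$ is $1$-Lipschitz for $\operatorname{dist}$. Indeed, a path of fewer than $\Delta$ short edges that starts above a good vertex uses only satisfied links. Along it, the labeled coordinate changes by at most $1$ per step. For longer paths, it is enough that $0\le u^\circ\le\Delta$.

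Extend $u^\circ$ to all vertices $n$ of $G$ by
$$u(n)=\min\Big\{\Delta,\ \min_{k}\big(u^\circ(k)+\operatorname{dist}(n,k)\big)\Big\},$$
where $k$ ranges over the domain of $u^\circ$. This function agrees with $u^\circ$, takes values in $[0,\Delta]$, and changes by at most $1$ across every short edge. Hence it is admissible.

Consider a random long edge above a link with two good ends. The link is satisfied, so $\xi'_{\sigma(w')}$ is obtained from $\xi_{\sigma(w)}$ by a step of $T_1$. These two coordinates lie in opposite halves of $[q]$ with probability $(1+\rho)/2$. Each lies in $(q/2,q/2+\Delta)$ with probability at most $\Delta/q\le\eta/2$. So $u$ changes by exactly $\Delta$ with probability at least $(1+\rho)/2-\eta$. This gives $\val(G)\ge c$.

\emph{Step 5: Unsatisfiable formulas.} Suppose that each $w$ is given a list of at most $K$ labels. Call a link $(w,w',\pi)$ \emph{matched} if $\pi$ maps some label in the list of $w$ into the list of $w'$. Random labels from the lists satisfy a matched link with probability at least $K^{-2}$. By \eqref{eq:delta},
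\begin{equation}\label{eq:matched}
\text{the fraction of matched links is at most }\eta\tau^2/4 .
\end{equation}
For a function $f$ on $[q]^R$, write $f^\pi(\xi)=f(\xi')$, where $\xi'_{\pi(i)}=\xi_i$. Then $\Inf_i^{\le\ell}(f^\pi)=\Inf_{\pi(i)}^{\le\ell}(f)$. We prove two claims.

\emph{(a) If $u$ is admissible, the edges across which $u$ changes by more than $1$ have total weight at most $5\eta$.}

Let $\underline u_w$ be the smallest number with $\Pr_\xi[u(w,\xi)\le\underline u_w]\ge\eta$. Let $\overline u_w$ be the largest number with $\Pr_\xi[u(w,\xi)\ge\overline u_w]\ge\eta$. Let $\underline f_w$ and $\overline f_w$ be the indicators of these two events. Put in the list of $w$ every $i$ for which $\Inf_i^{\le\ell}$ of either indicator is at least $\tau$. There are at most $K$ such labels.

Suppose that a link has $\overline u_w-\underline u_{w'}>1$. Since $u$ is admissible, no short edge of this link joins the support of $\overline f_w$ to that of $\underline f_{w'}$. Therefore
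$$\big\langle\overline f_w,\ T_0^{\otimes R}(\underline f_{w'})^\pi\big\rangle=0 .$$
Both functions have mean at least $\eta$, and $\Psi_{\rho_0}$ is increasing in both arguments. By Fact~\ref{fact:dmr}, the link is matched. The same holds if $\overline u_{w'}-\underline u_w>1$.

For an unmatched link, any point of $[\underline u_w,\overline u_w]$ is thus within $1$ of any point of $[\underline u_{w'},\overline u_{w'}]$. In a random long edge, $\xi$ and $\xi'$ are each uniform. So the two values of $u$ lie in these intervals except with probability at most $4\eta$. Together with \eqref{eq:matched}, this proves (a).

\emph{(b) Every cut of $G$ has weight at most $\arccos(-\rho)/\pi+3\eta$.}

This is trivial for $\rho=1$. For $\rho<1$, we argue as in \cite{KKMO}. Let $f_w$ be the indicator of one side of the cut above $w$. For $a\in A$, let $F_a$ be the average of $f_w^{\pi_e}$ over the edges $e=(a,w)$, and let $\mu_a=\Ex F_a$. The weight of the cut is the average over $a$ of
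$$c_a=2\big(\mu_a-\langle F_a,T_1^{\otimes R}F_a\rangle\big)\in[0,1].$$

Now let the list of $w$ be $\{i:\Inf_i^{\le\ell}(f_w)\ge\tau/2\}$, which has at most $K$ elements. Suppose that $\Inf_i^{\le\ell}(F_a)\ge\tau$ for some $i$. By convexity, at least a fraction $\tau/2$ of the edges $e=(a,w)$ have $\pi_e(i)$ in the list of $w$. Then at least a fraction $\tau^2/4$ of the links through $a$ are matched. By \eqref{eq:matched}, this happens for at most a fraction $\eta$ of the vertices $a$.

For every other $a$, Fact~\ref{fact:dmr} gives
$$c_a\le2\big(\mu_a-\Psi_\rho(\mu_a,\mu_a)\big)+2\eta .$$
The first term is the probability that $\Phi^{-1}(\mu_a)$ lies between $X$ and $X'$. The midpoint $(X+X')/2$ is a centred Gaussian independent of $X-X'$. So this probability is largest at $\mu_a=1/2$, where it equals $\arccos(-\rho)/\pi$. This proves (b).

Finally, let $u$ be admissible. By \eqref{eq:parity} and (b), the edges across which $u$ changes by at most $1$ contribute at most $\arccos(-\rho)/\pi+3\eta$ to the objective. By (a), the other edges contribute at most $5\eta\Delta^2$. Hence $\val(G)\le s$.
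\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
We may assume that $\gamma$ is rational and, after scaling, that $v_0=1$. The minimum that defines $\alpha$ is attained at $\cos\theta=-0.689\ldots$ For part 1, take $\rho$ close to $-\cos\theta$. For part 2, take $\rho=1$. In both cases, $\gamma^2s<c$ for small $\eta$. Fix a rational $\beta$ with
\begin{equation}\label{eq:beta}
s<\beta<c/\gamma^2 .
\end{equation}

Take $G$ from Lemma~\ref{lem:gap}. Delete its loops. Merge parallel edges by adding their weights and keeping the smallest length. Join the components in a chain by edges of weight $0$ and length $1$. These operations preserve $\val(G)$ and bipartiteness. Let $m$ be the resulting number of edges.

Let $\zeta\in(0,h)$ be a small rational constant. Choose a rational $t>0$, with polynomially many bits, such that
$$(m+1)\Delta t\le\zeta,\qquad g_{01}:=2\beta t^2\le\zeta^2/m^2 .$$
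The vertices of $G$ become the buses $1,\ldots,N$. Each edge becomes a line with
$$g_{nk}=\omega_{nk}+\zeta/m,\qquad d_{nk}=t\lambda_{nk}.$$
The slack bus is joined to bus $1$ by a line with conductance $g_{01}$ and rated drop $t$. This network satisfies \eqref{eq:assume}, has spread at most $\Delta$, and is bipartite if $G$ is. Its current limits force $|v_n-1|\le\zeta$. So the voltage limits hold automatically, and Theorem~\ref{thm:1} applies with $\underline v=1-\zeta$ and $\overline v=1+\zeta$.

First, suppose that $\val(G)\le s$. Every $v\in\cVb$ has the form $1+tu$ with $u$ admissible. If $E(y)=1$, the Cauchy--Schwarz inequality along a path from the slack bus gives
$$y_n^2\le1/g_{01}+m^2/\zeta\le(1+\zeta)/g_{01}.$$
The total loss at $v$ is at most $t^2(s+\zeta\Delta^2+g_{01})$. Therefore
\begin{equation}\label{eq:no}
\kappa[v]^2\le(1+\zeta)(s+2\zeta\Delta^2)/\beta .
\end{equation}
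By \eqref{eq:beta}, this is below $(1-\zeta)^4/(1+\zeta)^2$ for small $\zeta$. So $\mathrm{P2}$ is infeasible and the network has uniqueness.

Next, suppose that $\val(G)\ge c$. Take an optimal $u$ with $u_1=0$. The state $v=1+tu/\gamma$ lies in the closed security region of the network derated by $\gamma$. The choice $y=\mathbf 1$ in \eqref{eq:kappa} has $E(y)=g_{01}$ and gives
$$\kappa[v]^2\ge\frac{2t^2c}{\gamma^2g_{01}}=\frac{c}{\gamma^2\beta}.$$
By \eqref{eq:beta}, this exceeds $(1+\zeta)^4/(1-\zeta)^2$ for small $\zeta$. So the derated network does not have uniqueness.

A test with factor $\gamma$ therefore accepts the derated network if and only if the formula is unsatisfiable. If it runs in polynomial time, then $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:4}}
\begin{proof}
We first prove a slightly stronger form of part 1. Suppose that every secure state has $|V_n|\ge\underline v$ for all $n\in\mathcal N$, and that
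\begin{equation}\label{eq:accond}
\kappa[V]\le\kappa_0<\big(2\cos(\phi/2)-\sqrt2\big)\underline v
\end{equation}
at every secure state. Let $Y$ be the admittance matrix with bus $0$ removed, and let $I_n$ be the nodal currents at $V$. If two secure states $V$ and $V'=V+x$ have equal injections, then
\begin{equation}\label{eq:ackernel}
(Yx)_n=-I_n\bar x_n/\bar V'_n,\quad n\in\mathcal{N}^{PQ}.
\end{equation}
A kernel vector of the Jacobian at $V$ satisfies the same equation with $V'=V$. It therefore suffices to show that \eqref{eq:ackernel} forces $x=0$.

Multiply \eqref{eq:ackernel} by $\bar x_n$ and sum over $n$, with $x_0=0$. The left side becomes $\sum_\cE g_{nk}e^{j\psi_{nk}}|x_n-x_k|^2$. With $E(x)=\sum_\cE g_{nk}|x_n-x_k|^2$, this yields
$$E(x)\cos\phi\le\sum_\cE g_{nk}|V_n-V_k|\,\Big|\frac{x_n^2}{V'_n}-\frac{x_k^2}{V'_k}\Big| .$$
We substitute the identity
$$\frac{x_n^2}{V'_n}-\frac{x_k^2}{V'_k}=(x_n-x_k)\Big(\frac{x_n}{V'_n}+\frac{x_k}{V'_k}\Big)+x_nx_k\frac{V'_k-V'_n}{V'_nV'_k}.$$
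Apply the Cauchy--Schwarz inequality to each of the two resulting sums, and use \eqref{eq:kappa} with $y_n=|x_n|$. Since $E(y)\le E(x)$, we get
$$E(x)\cos\phi\le\Big(\frac{\sqrt2\,\kappa_0}{\underline v}+\frac{\kappa_0^2}{2\underline v^2}\Big)E(x).$$
By \eqref{eq:accond}, the bracket is smaller than $2\cos^2(\phi/2)-1=\cos\phi$. Hence $x=0$. Part 1 follows with $\kappa_0=\kappa(\hat d)$ and $\underline v=\vmin$.

Next, let all $\psi_{nk}$ equal $\psi$. A real state $v$ then has the complex injections $e^{-j\psi}p(v)$. So AC uniqueness implies uniqueness of the DC network with conductances $g_{nk}$, and hence \eqref{eq:nec}. Comparing \eqref{eq:nec} with the threshold $(2-\sqrt2)\vmin$ proves part 2.

Finally, let $\gamma<(\sqrt2-1)\Delta$ be rational. Repeat the proof of Theorem~\ref{thm:3} with $\rho=1$ and admittances $g_{nk}e^{j\psi}$. For small $\eta$, we can replace \eqref{eq:beta} by
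$$(\sqrt2+1)^2s<\beta<c/\gamma^2 .$$
If $\val(G)\ge c$, the derated network has two real secure states with equal injections, as before. If $\val(G)\le s$, write a secure state as $V=1+tu$. The real and imaginary parts of $u$ are both admissible, so \eqref{eq:no} holds with $2s$ in place of $s$. Since $2s/\beta<(2-\sqrt2)^2$, condition \eqref{eq:accond} holds with $\phi=0$ and $\underline v=1-\zeta$ when $\zeta$ is small. The AC network then has uniqueness, and part 3 follows.
\end{proof}

\end{document}
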